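# How Local Can Contingent Contracts Be? Sharp Efficiency Bounds for Small Trading Pools on Radial Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complete market for contingent power needs a commodity for every joint scenario, and there are exponentially many of these when uncertainty is local. We determine how much welfare is lost if contracts are confined to pools of at most $k$ participants. A pool holds fixed shares of its members' capacities and of the line capacities. It is dispatched on its members' scenarios alone, so the system operator only has to add up shares. We assume DC power flow and participants of bounded size, with concave Lipschitz utilities, who adjust in real time and can be curtailed to zero.

Over all radial networks, the worst-case loss per participant of the best such market is $\Theta(k^{-1/2})$ for independent local scenarios and $\Theta(\sqrt{\log\log k/\log k})$ for arbitrarily correlated ones. The second rate is achieved in every scenario by pools chosen without knowledge of probabilities or utilities. Both upper bounds hold, in expectation, at every competitive equilibrium of a market in shares. They extend to radial feeders attached to a fixed meshed core, with constants that depend on the core. Some such dependence is necessary: on a ring with $n$ participants, contracts that each depend on $o(\sqrt n)$ local scenarios may capture only a vanishing fraction of the welfare.

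## I. Introduction

Much of the uncertainty in a modern distribution system is local. A cloud covers one roof, a vehicle is plugged in late, or a battery is unavailable. Contingent contracts let participants plan around such events. Qin, Rajagopal and Varaiya [1] proposed a market in which groups of participants write these contracts freely, while the system operator (SO) attends only to network security.

Their analysis assumes a commonly known list of global scenarios, each of which the SO checks. With $n$ participants and two local outcomes each, the list has $2^n$ entries. The first open question in [1] is how to factor or reduce it. Appendix E of that paper gives a safe verification rule for contracts written on local scenarios, but no efficiency guarantee.

It is not clear that a guarantee should exist. The efficient output of one participant can depend on the scenarios of all the others, and one trade can cross arbitrarily many bottlenecks. In this paper we show that on radial networks, contracts of a size independent of the network come within any prescribed loss per participant of the complete market. We also find the size required for contracts that hold fixed shares of capacity.

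### A. Contributions and Organization

Section II gives the model. Section III defines pools, which are contingent contracts that the SO can verify without knowing any scenario. Section IV states the main results, and Section V treats meshed networks. The table gives the worst-case loss per participant with pools of at most $k$ members, under the assumptions of Section II.

| Networks | Independent scenarios | Arbitrary correlation |
|---|---|---|
| All radial networks | $\Theta(k^{-1/2})$ | $\Theta(\sqrt{\log\log k/\log k})$ |
| Radial feeders on a fixed core | $O(k^{-1/2})$ | $O(\sqrt{\log\log k/\log k})$ |
| All rings | $\Theta(1)$ | $\Theta(1)$ |

The constants in the second row depend on the core. The lower bounds in the first row concern pools. The one in the last row holds for arbitrary sums of contracts that each depend on at most $k$ local scenarios.

Section VI shows that an optimal family of pools is supported by prices that are not contingent on any scenario. Section VII gives two examples. The remaining proofs are in the appendices.

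### B. Related Literature

Coordinated multilateral trading is due to Wu and Varaiya [2], and [1] extends it to uncertainty. Tradable rights to line capacity go back to Chao and Peck [3]. Hübner [4] studies day-ahead auctions of contracts on a common set of states. In our setting each contract has its own states.

The excess of Arrow–Debreu commodities under individual risk is a classical concern [5], [6]. Those works rely on statistically similar agents and have no network. The gains from aggregating renewable producers in a common market are studied in [7], [8]. In the theory of large games and clubs, the effectiveness of small groups, or a bound on their size, is an assumption [9], [10]. Here it is the conclusion, although no two participants need be interchangeable. Section VI is a standard equilibrium argument of the club type.

The closest construction is the partitioning method of Narayanan et al. [11]. It splits clients and resources, fractionally if necessary, among random subproblems, and it is analyzed for a simple allocation model with many small clients. Nested bottlenecks require pools adapted to the network. Decentralized policies for uncertain networks are computed in [12], [13], and [12] bounds their suboptimality instance by instance. We know of no earlier bound on the required contract size that is uniform over radial networks.

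The proofs borrow the following tools:

- conformal decomposition [14] and the sensitivity theory of network flows [15];
- tree clustering [16] and the dimension-free Pisier inequality [17];
- sparse recursive sampling [18] and Baker's shifting argument [19];
- the use of Markov's inequality to bound polynomial degree [20].

### C. Notation

We write $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$. The norm $\|\cdot\|$ is the $\ell_1$ norm. A vector *conforms* to $z$ if each of its nonzero entries has the sign of the corresponding entry of $z$. Logarithms are natural.

## II. Formulation

### A. Network Model

The network is connected and has $L$ oriented lines with limits $r_\ell>0$. We use the lossless DC model. A balanced injection vector $p$ induces line flows $f(p)$, determined by conservation at the buses and by Kirchhoff's loop law. It is secure if $-r\le f(p)\le r$. The network is *radial* if it is a tree.

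### B. Uncertainty Model

Participant $i\in[n]$ has a local scenario $\omega_i$ in a finite set $\Omega_i$, which her contract partners can verify. The global scenario is $\omega\in\Omega=\prod_i\Omega_i$, and a *prior* is a distribution on $\Omega$. A dispatch must be feasible for every $\omega\in\Omega$.

### C. Participant Model

Each participant is located at a bus. Her injection is chosen in real time from a closed interval $\mathcal P_i(\omega_i)$ with
$$0\in\mathcal P_i(\omega_i)\subset[-1,1].$$
Her utility $u_i(\cdot,\omega_i)$ is concave and 1-Lipschitz, with $u_i(0,\omega_i)=0$, and money enters linearly. The two bounds of 1 fix the units of power and money. A large plant with no local uncertainty can be represented by several participants.

Our examples use two kinds of participants, each either *on* or *off*. A *unit producer* that is on has interval $[0,1]$ and utility zero. A *unit load* that is on has interval $[-1,0]$ and utility $-p_i$. A participant that is off has interval $\{0\}$. Welfare then equals the energy delivered.

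### D. Efficiency Benchmark

The complete contingent market achieves, in scenario $\omega$,
$$U^\star(\omega)=\max\Big\{\sum_i u_i(p_i,\omega_i):\ p_i\in\mathcal P_i(\omega_i),\ \mathbf 1^\top p=0,\ -r\le f(p)\le r\Big\}.$$
Note that $0\le U^\star(\omega)\le n$.

## III. Trading in Pools

**Definition 1 (Pool).** A pool is a nonnegative vector $x=(a,b^+,b^-)\in\mathbb R^{n+2L}$. Here $a_i$ is its share of participant $i$, and $b^\pm_\ell$ are its reservations in the two directions of line $\ell$. Its *members* are the participants with $a_i>0$. In scenario $\omega$ it executes a trade attaining
$$V(x,\omega)=\max\Big\{\sum_{i:a_i>0}a_iu_i(p_i/a_i,\omega_i):\ p_i\in a_i\mathcal P_i(\omega_i),\ \mathbf 1^\top p=0,\ -b^-\le f(p)\le b^+\Big\}.$$

This is a balanced contingent trade in the sense of [1]. It involves only the members and, with a fixed tie-breaking rule, depends only on their local scenarios. The function $V$ is positively homogeneous in $x$.

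**Definition 2 ($k$-market).** A $k$-market $\mathcal M$ is a finite family of pools $x^t$, each with at most $k$ members, such that
$$\sum_t x^t\le\bar x:=(\mathbf 1,r,r).\tag{1}$$
Its value is $V_{\mathcal M}(\omega)=\sum_tV(x^t,\omega)$. A participant may belong to several pools.

**Remark 1 (Security).** By (1), the sum of the pools' trades satisfies every local and network constraint in every scenario. This remains true if any of the pools withdraw. The SO can therefore accept pools one at a time, scaling a pool down if it exceeds the unreserved capacity.

**Remark 2 (Welfare).** By concavity and $u_i(0,\omega_i)=0$, the welfare of the summed trades is at least $V_{\mathcal M}(\omega)$. Equality holds for linear utilities, which all our lower bounds use. The bounds below thus apply to realized welfare.

## IV. Economic Efficiency

Define the worst-case loss per participant
$$\Lambda_{\rm any}(k)=\sup\ \inf_{\mathcal M}\ \frac1n\,\mathbb E\big[U^\star(\omega)-V_{\mathcal M}(\omega)\big].$$
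The infimum is over $k$-markets. The supremum is over all radial networks, all sets of participants as in Section II, and all priors. Define $\Lambda_{\rm ind}(k)$ in the same way, allowing only priors under which the $\omega_i$ are independent.

**Theorem 1 (Independent scenarios).** *There is an absolute constant $C$ such that, for all $k\ge1$,*
$$\frac1{16\sqrt k}\le\Lambda_{\rm ind}(k)\le\frac C{\sqrt k}.$$

**Theorem 2 (Arbitrary correlation).**

*(i) Let $q\ge2$ be an integer and $k\ge q^{4q^2}$. Every radial network has a $k$-market, depending only on the network and the participants' locations, such that*
$$V_{\mathcal M}(\omega)\ge U^\star(\omega)-5n/q$$
*for all intervals and utilities as in Section II and all $\omega$.*

*(ii) For every sufficiently large integer $M$, there are a radial network, participants and a prior for which every $k$-market with $k\le M^{M^2/2}$ has expected loss at least $n/(500M)$.*

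*Consequently $\Lambda_{\rm any}(k)=\Theta\big(\sqrt{\log\log k/\log k}\big)$ as $k\to\infty$.*

A loss of $\epsilon$ per participant therefore requires pools of size $\Theta(\epsilon^{-2})$ under independence, and of size $\exp\Theta(\epsilon^{-2}\log\epsilon^{-1})$ in general. Neither size depends on the number of participants, the shape of the tree or the line limits. We have not optimized the constants.

**Remark 3 (Source of the rates).** The rate $k^{-1/2}$ is already forced by a single congested line (Section VII). Theorem 1 says that further bottlenecks cost only a constant factor. Under correlation, a fluctuation can occur at any level of the tree, and a pool must diversify at each level separately. The proof of (ii) forces a typical pool to branch about $1/\epsilon$ ways at about $1/\epsilon^2$ successive levels.

**Remark 4 (System-wide scenarios).** Suppose the local scenarios are independent conditionally on a public scenario $s$, such as the regional weather. Theorem 1 then applies for each $s$, with shares contingent on $s$. This gives a guarantee for the factorization into system-wide and local scenarios suggested in [1].

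## V. Meshed Networks

A *core* is a connected graph with given reactances. A network is *built on* the core if it is obtained by attaching trees to the core's buses and choosing arbitrary line limits. A transmission grid with radial feeders has this form.

**Theorem 3 (Fixed core).** *For every core there is a constant $C_0$ such that the following hold for all $k\ge3$, on every network built on that core, with participants as in Section II.*

*(i) For independent local scenarios, some $k$-market has expected loss at most $C_0n/\sqrt k$.*

*(ii) Some $k$-market, depending only on the network and the participants' locations, has loss at most $C_0n\sqrt{\log\log k/\log k}$ in every scenario.*

The dependence on the core cannot be removed. This is so even with one loop, and even if contracts may offset one another and the SO checks their sum exactly.

**Theorem 4 (One loop).** *For every $N\ge3$ there is a ring with equal reactances and $n=3N$ participants with independent scenarios such that $\mathbb EU^\star\ge(1-1/e)(N-1)$ and the following holds. If a dispatch is feasible in every scenario and is a sum of functions that each depend on at most $k$ local scenarios, then its expected welfare is at most $1+k^2$.*

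## VI. Competitive Equilibrium

Fix a prior and write $\bar V(x)=\mathbb EV(x,\omega)$. Suppose that participants and line owners sell shares a day ahead, and that anyone may buy shares and organize a pool.

**Definition 3 (Pool equilibrium).** A $k$-market $(x^t)$ and prices $\lambda\in\mathbb R_+^{n+2L}$ form an equilibrium if:

1. $\bar V(x)\le\lambda^\top x$ for every pool $x$ with at most $k$ members;
2. $\bar V(x^t)=\lambda^\top x^t$ for every $t$;
3. $\lambda^\top(\bar x-\sum_tx^t)=0$.

**Proposition 1.** *An equilibrium with at most $n+2L$ pools exists. Every equilibrium maximizes $\mathbb EV_{\mathcal M}$ over $k$-markets. In particular, under the respective hypotheses, its expected loss obeys the upper bounds of Theorems 1–3.*

Thus $n+2L$ prices take the place of one price for each bus and global scenario.

## VII. Examples

### A. Two Buses

This example proves the lower bound in Theorem 1. One bus has $N$ unit producers, each on independently with probability $1/2$. The other has $N$ unit loads that are always on. The line limit is $N/2$, so $\mathbb EU^\star\ge N/2-\sqrt N/4$.

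Consider a pool with reservation $b$ toward the loads and producer shares $a_i$ of total $A$. Its available supply $X$ is symmetric about $A/2$. Hence
$$\mathbb E|X-b|\ge\mathbb E|X-A/2|\ge\frac{(\sum_ia_i^2)^{1/2}}{2\sqrt3}\ge\frac A{4\sqrt k},$$
by Khintchine's inequality and the Cauchy–Schwarz inequality. Since $V\le\min(X,b)=(X+b-|X-b|)/2$,
$$\bar V\le\frac b2+A\Big(\frac14-\frac1{8\sqrt k}\Big).$$
Summing over pools gives $\mathbb EV_{\mathcal M}\le N/2-N/(8\sqrt k)$. Dividing the loss by $n=2N$ and letting $N\to\infty$ proves the bound.

### B. Verification by Injection Intervals

The rule in [1, App. E] encloses the injections in a box and checks the line limits on the whole box. It can lose half the welfare at every contract size.

Modify the first example by placing each participant at her own bus, joined to her end of the line by a line of ample capacity. Let the loads also be on independently with probability $1/2$. Then $\mathbb EU^\star=N/2-O(\sqrt N)$.

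The loading vector of the central line equals some $\theta$ on the producers' side and $\theta-1$ on the loads' side. Its maximum over the box is at least $\theta_+S_1+(1-\theta)_+S_2\ge\min(S_1,S_2)$, where $S_1$ and $S_2$ are the sums of $\max_\omega|p_i(\omega)|$ on the two sides. Each sum is at least twice the expected delivery, so the expected welfare is at most $N/4$. This is why pools reserve capacity line by line.

## VIII. Concluding Remarks and Open Questions

On radial networks, and within the model of Section II, a market for contingent power can be nearly efficient without any global list of scenarios. Several questions remain.

- *Netting.* Contracts whose claims on capacity offset one another might beat the rates of Theorems 1 and 2, at the cost of harder verification.
- *Pool formation.* Proposition 1 does not bound the time needed to reach equilibrium. The market in Theorem 2(i) may contain very many pools.
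- *Inflexible participants.* We have not treated units whose output must be fixed a day ahead, nor voltage constraints.
- *Meshed networks.* Theorem 4 uses rarely available resources that relieve a great deal of congestion. It would be useful to identify natural conditions under which the constant in Theorem 3 is small.

## Appendix A: Four Lemmas

A *terminal* is a point of injection attached to a bus. A bus may have several terminals.

**Lemma 1 (Decomposition).** *For each core there is $\kappa\ge2$ with the following property, and $\kappa=2$ works for radial networks. On any network built on the core, every balanced vector $z$ of terminal injections is a finite sum of balanced vectors $z^t$ such that $(z^t,f(z^t))$ conforms to $(z,f(z))$ and*
$$\|z^t\|\le\kappa|z^t_\alpha|\quad\text{whenever }z^t_\alpha\ne0.$$
*In particular, each $z^t$ has at most $\kappa$ nonzero entries.*

*Proof.* On a tree this is the usual decomposition of a flow into paths from sources to sinks.

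In general, every vector in a subspace is a sum of conforming elementary vectors, that is, nonzero vectors of minimal support [14]. Apply this to the subspace of pairs $(z,f(z))$, and consider one elementary vector.

Suppose it has two active terminals in the tree attached at a core bus $v$, counting $v$ as part of that tree. Decompose the flow in this tree into paths, treating the export to the core as an extra terminal at $v$. Either some path joins two true terminals, or every active terminal is joined to $v$ by lines carrying flow. In both cases the support contains a path between two true terminals. By minimality the vector is a flow along that path, and its ratio $\|z\|/|z_\alpha|$ is 2.

Otherwise each attached tree has at most one active terminal. The injections and flows in the core then form an elementary vector for the core alone, because a core vector of smaller support would lift to the network. Up to scaling the core has finitely many elementary vectors, so the ratio is bounded. ∎

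A *tentative plan* for a pool in a given scenario consists of injections $p_i\in a_i\mathcal P_i(\omega_i)$ and line flows $-b^-\le g\le b^+$ obeying the loop law, which is vacuous on a tree. Its *mismatch* $\delta_v$ at bus $v$ is the injection at $v$ minus the net outflow of $g$.

**Lemma 2 (Repair).** *For every tentative plan,*
$$V(x,\omega)\ge\sum_{i:a_i>0}a_iu_i(p_i/a_i,\omega_i)-(\kappa-1)\|\delta\|.$$

*Proof.* Add an artificial terminal injecting $-\delta_v$ at each bus. The resulting injections induce $g$. Decompose them by Lemma 1 and delete every term that uses an artificial terminal. All injections and flows move toward zero without changing sign, so what remains is feasible for the pool. The participants' injections change by at most $(\kappa-1)\|\delta\|$ in total, and each summand of the objective is 1-Lipschitz. ∎

**Lemma 3 (Sensitivity).** *Let $y(\omega)$ be the optimal dispatch of least Euclidean norm. If $\omega$ and $\omega'$ differ only in coordinate $j$, then $\|y(\omega)-y(\omega')\|\le2\kappa$.*

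*Proof.* Write $y,y'$ for the two dispatches and decompose $y'-y$ by Lemma 1. Suppose a nonzero term $z$ has $z_j=0$. Every injection and flow of $y+z$ and of $y'-z$ lies between its values under $y$ and $y'$. These two dispatches are therefore feasible for $\omega$ and $\omega'$, respectively.

By concavity their total welfare is at least that of $y$ and $y'$, so both are optimal. By convexity their squared Euclidean norms have no larger sum. This contradicts the uniqueness of the least-norm optima.

Hence every term involves $j$, and $\|y'-y\|\le\kappa|y'_j-y_j|\le2\kappa$. ∎

**Lemma 4 (Fluctuation of partial sums).** *Let $X\in\mathbb R^d$ be a function of at most $k$ independent, finitely valued variables. Suppose that changing one variable changes $X$ by at most $\beta$ in $\ell_1$. Then there is a function $w$ of the same variables such that all partial sums of $X-\mathbb EX-w$ lie in $[-\sqrt k,\sqrt k]$ and $\mathbb E\|w\|\le2\beta^2\sqrt k$.*

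*Proof.* Let $\Phi$ be the $\ell_1$ distance to the set of vectors whose partial sums all lie in $[-\sqrt k,\sqrt k]$. This function is convex, and we must bound $\mathbb E\Phi(X-\mathbb EX)$.

We use [17, Thm. 1.2]. For a vector-valued function $F$ on $\{-1,1\}^k$, a uniform point $\sigma$ and a convex $\Phi$, it states that
$$\mathbb E\Phi(F(\sigma)-\mathbb EF)\le\int\mathbb E\Phi\Big(\frac\pi2\sum_j\chi_j(t)D_jF(\sigma)\Big)\mu(dt).\tag{2}$$
Here $\mu$ is a probability measure, and $D_jF(\sigma)$ is half the difference between $F(\sigma)$ and its value with $\sigma_j$ flipped. For each $t$, the $\chi_j(t)$ have mean zero and variance one, and are independent of each other and of $\sigma$.

Let $\omega,\omega'$ be independent copies of the variables. Let $\omega^\sigma$ take its $j$th coordinate from $\omega$ if $\sigma_j=1$, and from $\omega'$ otherwise. Put $F(\sigma)=X(\omega^\sigma)-X(\omega^{-\sigma})$. Jensen's inequality gives $\mathbb E\Phi(X-\mathbb EX)\le\mathbb E\Phi(F(\sigma))$. For fixed $\omega,\omega'$, the function $F$ is odd and $\|D_jF\|\le\beta$.

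By (2), it suffices to bound $\mathbb E\Phi(Y)$ for $Y=\sum_j\chi_jd_j$, where the $d_j$ are fixed and $\|d_j\|\le\pi\beta/2$. This expectation is convex in each $d_j$, so we may take each $d_j$ to be a vertex of that ball. The coordinates $Y_l$ are then independent and centered, with total variance at most $\pi^2\beta^2k/4$.

Set $R_0=0$. Let $R_l$ be the point of $[-\sqrt k,\sqrt k]$ nearest to $R_{l-1}+Y_l$, and put $s_l=R_{l-1}+Y_l-R_l$. The partial sums of $Y-s$ are the $R_l$, so $\Phi(Y)\le\|s\|$. Moreover,
$$(R_{l-1}+Y_l)^2\ge R_l^2+2\sqrt k\,|s_l|.$$
Taking expectations and summing over $l$ gives $2\sqrt k\,\mathbb E\|s\|\le\pi^2\beta^2k/4$, which proves the lemma. ∎

## Appendix B: Proof of Theorem 1

The lower bound was proved in Section VII. For the upper bound, we construct a $2k$-market with expected loss $O(n/\sqrt k)$ whenever $3\le k<n$. This suffices, since bounded pool sizes are covered by $U^\star\le n$, and a single pool is optimal when $n\le k$.

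**Step 1: Clusters.** Split buses using virtual lines of limit $n$, which never bind. We may thus assume that degrees are at most three and that participants sit at distinct leaves. A market on the new network gives one of no smaller value on the original network.

Root the tree at a leaf. Repeatedly cut the line above a lowest non-root bus whose remaining subtree has at least $k/3$ participants. This makes at most $3n/k$ cuts and leaves at most $k$ participants in each component.

The smallest subtree containing the cut lines has at most $3n/k$ buses of degree three. Call these *junctions*, and cut all lines at them. Call the other components *clusters*. There are at most $13n/k$ clusters. Each meets one or two cut lines, since a component meeting three contains a junction. If a cluster meets only one, add a dummy cut line with zero flow at the same bus.

Fix a cluster $B$. Its *spine* is the path $e_0,v_1,e_1,\dots,v_m,e_m$ from one cut line to the other, oriented from left to right. *Branch $j$* consists of $v_j$ and the part of $B$ hanging from it.

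**Step 2: A plan for each cluster.** Take $y$ from Lemma 3 and let $\bar f=\mathbb Ef(y)$. Let $y^B$ be the average of $y$ over the scenarios of the participants outside $B$. It depends only on scenarios in $B$, respects all line limits, and is locally feasible for the participants in $B$. By Jensen's inequality,
$$\sum_B\sum_{i\in B}\mathbb Eu_i(y_i^B,\omega_i)\ge\mathbb EU^\star.\tag{3}$$

Let $g_j$ be the flow of $y^B$ on $e_j$. Its mean $\bar g_j$ is the flow $\bar f$ on that line, and branch $j$ injects $g_j-g_{j-1}$. Let $T$ be the point of $[\min_j\bar g_j,\max_j\bar g_j]$ nearest to zero. Reversing the spine if necessary, assume $T\ge0$. Choose $j^*\in[m]$ and $\theta\in[0,1]$ with
$$(1-\theta)\bar g_{j^*-1}+\theta\bar g_{j^*}=T.$$

The entries of $(g_0,g_1-g_0,\dots,g_m-g_{m-1})$ are sums of $y^B_i$ over disjoint sets of participants. By Lemma 3 and independence, Lemma 4 applies to this vector with $\beta=4$. Let $\psi_0,\dots,\psi_m$ be the partial sums of the resulting $w$, and put $\Delta=\sqrt k+\|w\|$. Then
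$$|g_j-\bar g_j-\psi_j|\le\sqrt k,\qquad|g_j-\bar g_j|\le\Delta,\qquad\mathbb E\Delta\le33\sqrt k.\tag{4}$$

We set aside capacity $\tau=(T-2\sqrt k)_+$ along the spine for trades that pass through $B$. The cluster's own spine flows are $G_0=\bar g_0-\tau$, $G_m=\bar g_m-\tau$ and, for $0<j<m$,
$$G_j=\begin{cases}g_j,&\tau=0,\\ g_j-\psi_j-\sqrt k-\tau,&\tau>0.\end{cases}$$
If $\tau>0$, then $T=\min_j\bar g_j$, and (4) gives $0\le G_j\le\bar g_j-\tau$. In both cases, therefore, $G_j$ fits in the capacity that remains after $\tau$ is reserved rightward.

Put $\xi_j=G_j+\tau-g_j$. At the two ends $\xi_j=\bar g_j-g_j$. In between, either all $\xi_j$ vanish or $\xi_j=-\psi_j-\sqrt k$. Hence
$$|\xi_j|\le\Delta,\qquad\sum_{j=1}^m|\xi_j-\xi_{j-1}|\le5\Delta.\tag{5}$$

**Step 3: Halves.** We split $B$ into two halves, each of which exchanges power with the outside at only one bus, its *port*.

- The left half holds branches $1,\dots,j^*-1$, a fraction $\theta$ of branch $j^*$, and the remaining capacity of $e_1,\dots,e_{j^*-1}$. Its port is $v_1$, where it exports the constant $-G_0$.
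- The right half holds the rest of the branches and the remaining capacity of $e_{j^*},\dots,e_{m-1}$. Its port is $v_m$, where it exports the constant $G_m$.

Holding a fraction of a branch means holding that fraction of its participants and line limits. On its branches, a half uses the corresponding fraction of the injections and flows of $y^B$. On its spine lines it uses the flows $G_j$.

Count the export at a port as an outflow. Mismatches then occur only on the spine. At $v_j$ with $j\ne j^*$, the mismatch is $\xi_{j-1}-\xi_j$. At $v_{j^*}$, the two halves have mismatches $\xi_{j^*-1}+\zeta$ and $-\xi_{j^*}-\zeta$, where
$$\zeta=(1-\theta)g_{j^*-1}+\theta g_{j^*}-\tau,\qquad|\zeta|\le\Delta+T-\tau\le3\Delta.$$
By (5), the two halves have total absolute mismatch at most $13\Delta$.

**Step 4: Pools.** Place a terminal at the port of each half $A$, injecting its export $z_A$. These constant injections induce the flow that equals $\bar f$ on cut lines, equals the cluster's $\tau$ on inner spine lines, and vanishes elsewhere. Indeed, conservation holds at ports by the definition of $G_0$ and $G_m$, and at junctions because it holds for $\bar f$.

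Decompose $z=\sum_tz^t$ by Lemma 1. Pool $t$ receives the fraction $z^t_A/z_A$ of each half with $z_A^t\neq0$, together with the reservations needed to carry $f(z^t)$. A half with $z_A=0$ is a pool by itself.

Each pool has at most $2k$ members, and the fractions of each half sum to one. By conformity, the added reservations total $|\bar f_\ell|$ on a cut line, in the direction of $\bar f_\ell$. On an inner spine line they total $\tau$ rightward. Thus (1) holds.

As a tentative plan for pool $t$, add $f(z^t)$ to the scaled plans of its halves. This flow carries exactly their exports, so the mismatches of all pools total at most $\sum_B13\Delta_B$. In each pool, $p_i/a_i=y^B_i$ for members $i\in B$. Lemma 2, (3) and (4) now give
$$\mathbb E[U^\star-V_{\mathcal M}]\le\frac{13n}k\cdot13\cdot33\sqrt k=O(n/\sqrt k).\qquad∎$$

## Appendix C: Proof of Theorem 2

### A. Upper Bound

**Step 1: Selecting lines.** Make each participant a leaf, attached by a virtual line of limit 1. Root the tree at an original bus and remove subtrees without participants. Let $c_v$ be the limit of the line above node $v$, with $c_v=0$ at the root.

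Mark the leaves, and then work upward. For an internal node $v$, let $\mathrm{Ch}(v)$ be the set of its marked proper descendants that have no marked node strictly between them and $v$. Let $S_v=\sum_{u\in\mathrm{Ch}(v)}c_u$. Mark $v$ if $S_v>(1+1/q)c_v$.

The marked nodes form a tree containing the root, with child sets $\mathrm{Ch}(v)$. Let $\mathcal K$ be its set of internal nodes. The sum $\sum_{v\in\mathcal K}(S_v-c_v)$ telescopes to $n$. Therefore
$$\sum_{v\in\mathcal K}c_v\le qn,\qquad\sum_{v\in\mathcal K}S_v\le(q+1)n.\tag{6}$$

**Step 2: Bounding the depth.** Group the nodes of $\mathcal K$ by their depth in the marked tree modulo $q^2$. By (6), some class has $\sum c_v\le n/q$. Let $\mathcal K_0$ be this class together with the root. Cutting above $\mathcal K_0$ divides the marked tree into components of height at most $q^2$.

Fix $\omega$. Take an optimal dispatch and reset its flows on the cut lines to zero, which creates total mismatch at most $2n/q$. Apply Lemma 2 to the pool holding everything except those lines. This gives a feasible dispatch $y$ with welfare at least $U^\star(\omega)-2n/q$. Its upward flows satisfy $|f_v|\le c_v$ and vanish for $v\in\mathcal K_0$. Also $f_v=\sum_{u\in\mathrm{Ch}(v)}f_u$ for $v\in\mathcal K$.

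**Step 3: Sampling.** In each component, start with one copy of the top node, of weight 1. A copy of an internal node $v$ with weight $w$ makes $q^4$ independent draws from $\mathrm{Ch}(v)$, choosing $u$ with probability $c_u/S_v$. Each draw $u\notin\mathcal K_0$ creates a copy of $u$ with weight $wS_v/(q^4c_u)$.

Let $W_u$ be the total weight of the copies of a node $u$ of the component. By induction $\mathbb EW_u=1$. At most $(q^4)^{q^2}\le k$ leaves receive copies.

Define a random pool as follows. It has share $W_i$ of each leaf $i$ of the component. For each node $u$ of the component other than the top, it reserves $W_uc_u$ in both directions along the path from $u$ to its marked parent. The pool does not depend on $\omega$, the intervals or the utilities.

Its tentative plan injects $W_iy_i$ at leaf $i$ and sends $W_uf_u$ along the path above $u$. Mismatches occur only at nodes $v\in\mathcal K$. A copy of $v$ with weight $w$ contributes $w$ times the difference between $f_v$ and the average of $q^4$ independent samples of $S_vf_u/c_u$. These samples have mean $f_v$ and absolute value at most $S_v$. Hence the expected absolute mismatch at $v$ is at most $S_v/q^2$.

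By (6), these bounds sum to at most $2n/q$ over all components. By Lemma 2, the expected values of the random pools sum to at least $U^\star(\omega)-4n/q$.

**Step 4: The market.** For each component and each of the finitely many outcomes of its sampling, include the resulting pool, scaled by the probability of the outcome divided by $1+1/q$.

Each participant's shares total less than one. The reservations above a marked node $v$ total at most $c_v$. Above an unmarked node they total at most $S_v/(1+1/q)\le c_v$. So (1) holds. By homogeneity and $U^\star\le n$,
$$V_{\mathcal M}(\omega)\ge\frac{U^\star(\omega)-4n/q}{1+1/q}\ge U^\star(\omega)-\frac{5n}q.\qquad∎$$

### B. Lower Bound

**Step 1: The network.** Take a complete $M$-ary tree with leaves at height 0 and root at height $H=M^2+5M$. The line above a bus of height $s$ is a *level-$s$ line* and has limit $M^s$. Each level thus has total capacity $K=M^H$.

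Each bus of height $s\ge1$ hosts $2M^{s-1}$ unit producers and as many unit loads. There are $2K/M$ of each kind at each such height, and $n=4(M+5)K\le5MK$ for $M\ge20$.

**Step 2: The scenarios.** Call the heights $3M+1,\dots,3M+M^2$ *anchors*. For each residue modulo $4M$ there is a *base scenario*, whose *active* anchors are those with that residue. For every active anchor $h$, the following participants are on:

- the producers at heights $h-M,\dots,h-1$, which we call the *band* of $h$;
- the loads at heights $h+M,\dots,h+2M-1$ and $h-3M,\dots,h-2M-1$.

Everyone else is off.

Each band can deliver its full output $2K$. To see this, send half of every producer's output up and half down, and let each load in the two adjacent load ranges take $1/2$ from this band. The upward transfers of different bands use disjoint levels, as do the downward transfers. The net flow across a level is therefore at most $K$ in absolute value, and by symmetry it is spread evenly over the lines.

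Each base scenario has $M$ *variants*, indexed by $j\in[M]$. In variant $j$, for every bus $v$ whose height $h$ is an active anchor, the producers of band $h$ in the subtree of the $j$th child of $v$ are turned off. The producers at $v$ are turned on and counted in the band.

Both groups have size $2M^{h-1}$, and full delivery is still feasible. Bus $v$ sends $M^{h-1}$ upward in place of the child. It sends $M^{h-1}$ evenly down through the child's part of the band, whose lines have exactly that total capacity at each level. All other flows are unchanged.

Let $\eta=1/100$, and suppose that a $k$-market loses at most $\eta K$ in each of these scenarios. We will show that $k>M^{M^2/2}$.

Let $\ell_h$ be $2K$ minus the market's output from band $h$ in its base scenario. Define $\ell_h^j$ likewise for variant $j$. These quantities are nonnegative, and in any one scenario they sum over the active anchors to at most $\eta K$.

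**Step 3: Reservations are nearly conserved.** Add a pool without members, so that the reservations sum exactly to the limits. We use vectors indexed by pairs $(t,v)$, where $t$ is a pool and $v$ is a bus of a given height.

Let $\alpha_s$ and $\beta_s$ be the upward and downward reservations on level $s$. Each has total mass $K$. Let $F_s$ be the pools' upward flows on level $s$ in the scenario under consideration, so that $-\beta_s\le F_s\le\alpha_s$. Let $\Pi_s$ carry a vector from a lower height to height $s$ by summing over descendants, separately for each pool. This map does not increase the $\ell_1$ norm.

In the base scenario of $h$, nobody is on at heights $h,\dots,h+M-1$ or $h-2M,\dots,h-M-1$. Let
$$h-1\le s\le h+M-1,\qquad h-2M-1\le s'\le h-M-1.$$
Then $F_s=\Pi_sF_{h-1}$ and $F_{s'}=\Pi_{s'}F_{h-2M-1}$. The band's output is the total of $F_s$ minus the total of $F_{s'}$. Since $\alpha_s-F_s$ and $\beta_{s'}+F_{s'}$ are nonnegative,
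$$\|\alpha_s-F_s\|+\|\beta_{s'}+F_{s'}\|=\ell_h.\tag{7}$$
It follows that $\|\alpha_s-\Pi_s\alpha_{h-1}\|\le2\ell_h$ and $\|\beta_{s'}-\Pi_{s'}\beta_{h-2M-1}\|\le2\ell_h$.

Chain these inequalities along the anchors $h=3M+1+iM$, $0\le i<M$. These anchors belong to only four base scenarios, so their $\ell_h$ sum to at most $4\eta K$. Hence
$$\|\alpha_s-\Pi_s\alpha_{3M}\|\le8\eta K,\qquad\|\beta_{s'}-\Pi_{s'}\beta_M\|\le8\eta K\tag{8}$$
for $3M\le s\le3M+M^2$ and $M\le s'\le M+M^2$.

For $s\ge3M$, define $\nu_s=\Pi_s\alpha_{3M}+\Pi_s\beta_M$. This vector has mass $2K$.

**Step 4: Pools spread evenly over siblings.** Fix an anchor $h\le M^2+2M$. There are $M^2-M$ such anchors. For $u$ of height $h-1$, let $R(t,u)$ be pool $t$'s total share of the producers at heights $h-M,\dots,h-1$ in the subtree of $u$.

In the base scenario, the output from these shares is $F_{h-1}-\Pi_{h-1}F_{h-M-1}$. This vector is entrywise at most $R$ and has total $2K-\ell_h$, while $R$ has total at most $2K$. Together with (7), this gives
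$$\|R-\alpha_{h-1}-\Pi_{h-1}\beta_{h-M-1}\|\le2\ell_h.\tag{9}$$
By (8), $\|R-\nu_{h-1}\|\le18\eta K$.

For $v$ of height $h$, let $Q(t,v)$ be pool $t$'s total share of the producers at $v$. Let $R^j(t,v)$ be the entry of $R$ at the $j$th child of $v$. In variant $j$, the available shares of the band are $Q+\Pi_hR-R^j$. Identity (7) holds in this variant for $s=h$ and $s'=h-M-1$, with $\ell_h^j$ on the right. The argument for (9), applied at height $h$, therefore gives
$$\|R^j-Y\|\le2\ell_h^j,\qquad Y:=Q+\Pi_hR-\alpha_h-\Pi_h\beta_{h-M-1}.$$

The vector $Y$ does not depend on $j$. So $\nu_{h-1}$ is within $18\eta K+2\sum_j\ell_h^j$ of a vector that, for each pool, is constant on each set of siblings.

Let $\Xi$ replace each entry by its average over siblings. This map fixes such vectors and does not increase the norm. Hence
$$\theta_h:=\frac{\|\nu_{h-1}-\Xi\nu_{h-1}\|}{2K}\le18\eta+\frac2K\sum_j\ell_h^j.$$
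There are $4M^2$ variants in all, so $\sum_{h,j}\ell_h^j\le4M^2\eta K$. Therefore
$$\sum_h\theta_h\le26\eta M^2.\tag{10}$$

**Step 5: Entropy.** Draw a pool and a bus $(T,Z)$ from $\nu_{3M}/(2K)$. Let $Z_s$ be the ancestor of $Z$ at height $s$, so that $(T,Z_s)$ has law $\nu_s/(2K)$. Write $\mathsf H$ for Shannon entropy.

The conditional probability of $Z_{h-1}$ given $(T,Z_h)$ exceeds $2/M$ exactly where $\nu_{h-1}>2\,\Xi\nu_{h-1}$. At those entries, $\nu_{h-1}\le2(\nu_{h-1}-\Xi\nu_{h-1})_+$. Since $\nu_{h-1}-\Xi\nu_{h-1}$ sums to zero, those entries have probability at most $\theta_h$. Thus
$$\mathsf H(Z_{h-1}\mid T,Z_h)\ge(1-\theta_h)\log(M/2).$$
The chain rule and (10) give
$$\mathsf H(Z\mid T)\ge(M^2-M-26\eta M^2)\log(M/2).\tag{11}$$

Call a pair $(t,z)$ at height $3M$ *empty* if pool $t$ has no member in the subtree of $z$. The pool then has no flow on the line above $z$ or on any line below it. Apply (7) with $h=3M+1$, $s=3M$ and $s'=M$. It shows that $(T,Z)$ is empty with probability at most $\eta/2$. Each pool has at most $k$ nonempty pairs, and there are at most $M^H$ possible buses. Hence
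$$\mathsf H(Z\mid T)\le\log2+\log k+\tfrac\eta2H\log M.\tag{12}$$
With $\eta=1/100$, inequalities (11) and (12) give $\log k\ge(0.735-o(1))M^2\log M$. For large $M$ this implies $k>M^{M^2/2}$, as claimed.

**Step 6: A prior.** Let $k=\lfloor M^{M^2/2}\rfloor$. Every $k$-market loses more than $\eta K$ in one of the finitely many scenarios above. The loss vectors of $k$-markets form a convex set, because two markets can be mixed by scaling their pools. Separate this set from the set of vectors with all entries at most $\eta K$. The separating functional is nonnegative and can be normalized to a prior. Under that prior, every $k$-market has expected loss at least $\eta K\ge n/(500M)$. This proves (ii).

Finally, for large $k$, the largest $q$ allowed in (i) and the smallest $M$ allowed in (ii) are both of order $\sqrt{\log k/\log\log k}$. This gives the stated rate. ∎

## Appendix D: Proofs of Theorems 3 and 4

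*Proof of Theorem 3.* Let the core have $N_0$ buses, and take $\kappa$ from Lemma 1.

(i) Join everything attached to a core bus, including its participants, to that bus through one virtual line. Count these lines among the initial cuts in Step 1 of Appendix B, and form clusters within each attached tree. There are $O(n/k+N_0)$ clusters.

All spine lines are bridges, so Steps 2 and 3 apply with $\beta=2\kappa$ and give $\mathbb E\Delta=O(\kappa^2\sqrt k)$. In Step 4, the port injections induce $\bar f$ on the core, because $\bar f$ obeys conservation and the loop law there. Each term $z^t$ involves at most $\kappa$ halves. A pool's tentative flow on the core is $f(z^t)$, which obeys the loop law.

We obtain pools of at most $\kappa k$ members. By Lemma 2 the expected loss is $O(\kappa^3\sqrt k\,(n/k+N_0))$, which is $O(\kappa^3N_0n/\sqrt k)$ for $k<n$.

(ii) Apply the upper-bound construction of Appendix C to the forest of attached trees, each rooted at its core bus. The bounds (6) are unchanged. Step 2 now loses at most $2(\kappa-1)n/q$, and at a root $v$ the quantity $f_v$ denotes the export of $y$ into the core.

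Combine the random pools of the top components into one pool, and give it the full limits of the core lines before scaling. Its tentative flows on the core are those of $y$. The mismatch estimates are unchanged. We obtain pools of at most $N_0q^{4q^2}$ members and a loss of at most $(4\kappa-3)n/q$ in every scenario.

In both parts, expressing the bound in terms of the pool size changes only the constant. Small pool sizes are covered by $U^\star\le n$. ∎

*Proof of Theorem 4.* Take a ring of $N$ buses with equal reactances, and let $1,2,3$ be consecutive buses.

- Bus 1 has $N$ unit producers, each on independently with probability $1/N$.
- Bus 2 has $N$ unit producers that are always on.
- Bus 3 has $N$ unit loads that are always on.

The line between buses 1 and 2 has limit $1/N$. The other lines have limit $2N$ and never bind.

If buses 1 and 2 produce $P_1$ and $P_2$, the flow from bus 2 to bus 1 is
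$$\frac{P_2-(N-2)P_1}N.$$
Whenever some producer at bus 1 is on, $P_1=1$ and $P_2=N-2$ are feasible. Hence $\mathbb EU^\star\ge(1-1/e)(N-1)$. When none is on, welfare is at most 1.

Consider a dispatch as in the theorem. Let $\phi(s)$ be its expected welfare when the producers at bus 1 are on independently with probability $s$. Welfare is linear in the dispatch, so $\phi$ is a polynomial of degree at most $k$. Feasibility in every scenario gives $0\le\phi\le N$ on $[0,1]$ and $\phi(0)\le1$.

Markov's inequality states that a polynomial of degree at most $k$ with absolute value at most $A$ on $[0,1]$ has derivative at most $2k^2A$ in absolute value there. Applied to $\phi-N/2$, it gives $|\phi'|\le k^2N$. Therefore $\phi(1/N)\le1+k^2$. ∎

## Appendix E: Proof of Proposition 1

Let $J$ range over the sets of at most $k$ participants. On pools with members in $J$, the function $\bar V$ is concave, positively homogeneous and upper semicontinuous. This holds because the objective in Definition 1 is a sum of continuous perspective functions, the constraints define a closed convex cone, and $|p_i|\le a_i$. Hence the maximum
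$$\Gamma(x)=\max\Big\{\sum_J\bar V(x^J):\ \sum_Jx^J\le x,\ x^J\text{ is a pool with members in }J\Big\}$$
is attained. The function $\Gamma$ is concave, positively homogeneous and nondecreasing on the nonnegative orthant.

The point $\bar x$ is interior, so $\Gamma$ has a supergradient $\lambda\ge0$ there. By homogeneity, $\Gamma(x)\le\lambda^\top x$ for all $x$, with equality at $\bar x$. This gives condition 1 of Definition 3. For a maximizing family at $\bar x$,
$$\lambda^\top\bar x=\sum_J\bar V(x^J)\le\sum_J\lambda^\top x^J\le\lambda^\top\bar x,$$
which gives conditions 2 and 3.

Optimizing the scale factors of the nonzero pools in this family is a linear program with $n+2L$ constraints. A basic optimal solution is a maximizing family with at most $n+2L$ pools.

Finally, in any equilibrium, conditions 2 and 3 give $\mathbb EV_{\mathcal M}=\lambda^\top\bar x$. By condition 1 and (1), no $k$-market has a larger expected value. ∎
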